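\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{The exact adjoint bound for error estimates\\ in semilinear optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small {\bf Abstract:} Ahmad Ali, Deckelnick and Hinze proved an almost first order error estimate for semilinear elliptic control problems on convex polygons. They assume that the nonlinearity satisfies $|\phi''|\le M(\phi')^{1/r}$ and that an $L^q$-norm of the discrete adjoint states stays below an explicit constant $\eta$. We determine the largest constant $\eta^*$ that can replace $\eta$ in this estimate, uniformly over their class of problems. It is the value of a radial variational problem and exceeds $\eta$ for every $r$. For $r=2$ it lies between $1.15$ and $1.28$ times their value of $\eta$. If the adjoint norms are at most $\eta^*$, the estimate holds along every convergent sequence of discrete stationary points. For every larger bound and every prescribed rate, we construct a problem in the class whose discrete global minima obey the bound and converge to its unique global minimum, but violate the rate on infinitely many meshes.}

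\section{Introduction}
We study the limits of the error analysis for the control problem
\[
(\mathbb P)\quad \min_{u\in U_{ad}} J(u):=\frac12\|y-y_0\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2
\]
subject to
\begin{equation}\label{state}
-\Delta y+\phi(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\end{equation}
and $y_a\le y\le y_b$ in $K\subset\Omega$, where $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$. Ahmad Ali, Deckelnick and Hinze \cite{ADH16} found a constant $\eta$, independent of $\Omega$, such that a stationary point is a global minimum if its adjoint state satisfies $\|\bar p\|_{L^q}\le\eta$. In \cite{ADH18} they showed that the discrete condition $\|\bar p_h\|_{L^q}\le\kappa\eta$, with a fixed $\kappa<1$, implies
\begin{equation}\label{rate}
\|\bar u_h-\bar u\|_{L^2}+\|\bar y_h-\bar y\|_{H^1}+\|\bar y_h-\bar y\|_{L^\infty}
\le c_s\sqrt{|\ln h|}\,h^{\frac32-\frac1s},\qquad 1<s<2 .
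\end{equation}
A computable quantity thus replaces the usual second order hypothesis.

We ask how large this quantity may be before the order of convergence is lost. The answer is the constant $\eta^*>\eta$ defined in \eqref{etastar}. Up to and including $\eta^*$, estimate \eqref{rate} holds along every convergent sequence of discrete stationary points. No bound above $\eta^*$ implies any rate for the whole class, even if the $\bar u_h$ are global minima that converge to the unique global minimum of $(\mathbb P)$. The domain and the nonlinearity in our examples depend on the bound, so a fixed nonlinearity such as $\phi(s)=s^3$ may admit a larger constant. The question differs from that of certifying global optimality: for $r$ close to $1$ there are stationary points below $\eta^*$ that are not global minima (Remark~\ref{rem:nonglobal}).

In \S\,\ref{sec:setting} we fix the setting and state the results that we quote. \S\,\ref{sec:error} contains the two main theorems, a sharp inequality involving $\eta^*$, and the proof of the error estimate. The counterexample is constructed in \S\,\ref{sec:example}.

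Let us comment on related work. Error estimates near local solutions are proved under second order conditions in \cite{ACT}, and for state constraints under quadratic growth in \cite{NPR}. For linear state equations, sharper forms of \eqref{rate} are obtained in \cite{CMV,BGS}. The global optimality criterion is extended to further nonlinearities and exponents in \cite{ADH19}. Nonuniqueness of global minima is established by Pighin \cite{Pighin} and, when a desired control may be chosen too, by Christof and Hafemeyer \cite{CH}. These nonuniqueness results do not locate a critical size of the adjoint state. Our positive result uses the error splitting of \cite{ADH18}. The sharp inequality starts from Talenti's level set method \cite{Talenti} and the pseudo-rearrangements of \cite{AT}. Talenti's comparison theorem alone does not suffice, because it increases both the numerator and the denominator of the relevant quotient.

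\section{Problem Setting and discretization}\label{sec:setting}

\subsection{Assumptions}
We fix $\alpha>0$, $M>0$, $r>1$ and put
\[
q=\frac{3r-2}{r-1},\qquad q'=\frac q{q-1},\qquad r'=\frac r{r-1},\qquad \rho=\frac1q+\frac1r .
\]
The remaining data range over the class of \cite{ADH18}:
\begin{itemize}
\item $\Omega\subset\R^2$ is a convex polygon, $K\subset\Omega$ is compact, and $y_0\in L^2(\Omega)$.
\item $u_a\le u_b$ are constants, where $u_a=-\infty$ and $u_b=\infty$ are allowed.
\item $y_a,y_b\in C_0(\Omega)\cap W^{2,\infty}(\Omega)$ and $y_a<y_b$ in $K$.
\item $\phi\in C^2(\R)$ satisfies
\begin{equation}\label{growth}
\phi'\ge0,\qquad |\phi''|\le M(\phi')^{1/r}.
\end{equation}
\end{itemize}
We write $\|\cdot\|_p$ for the norm of $L^p$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$. Further, $H=H(\Omega):=H^2(\Omega)\cap H^1_0(\Omega)$.

\subsection{The State Equation}
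The map $A(y):=-\Delta y+\phi(y)$ is a bijection $H\to L^2(\Omega)$, and its inverse $\G$ is Lipschitz continuous on bounded sets \cite[\S\,2.2]{ADH18}. For $y\in C(\bar\Omega)$ the operator $L_y:=-\Delta+\phi'(y)$ is an isomorphism $H\to L^2(\Omega)$.

\subsection{The Optimal Control Problem $(\mathbb P)$}
A \emph{stationary point} consists of a feasible control $\bar u$, its state $\bar y=\G(\bar u)$, an adjoint state $\bar p\in L^q(\Omega)$ and a measure $\bar\mu$ on $K$ such that
\begin{gather}
(\bar p,L_{\bar y}v)=(\bar y-y_0,v)+\int_Kv\,d\bar\mu\qquad\forall v\in H,\label{adj}\\
(\bar p+\alpha\bar u,u-\bar u)\ge0,\qquad \int_K(z-\bar y)\,d\bar\mu\le0\label{vi}
\end{gather}
for all $u\in U_{ad}$ and all $z\in C(K)$ with $y_a\le z\le y_b$. For feasible $u$ and $Z=\G(u)-\bar y$ one then has \cite[(2.2)]{ADH19}
\begin{equation}\label{basic}
J(u)-J(\bar u)\ge\frac12\|Z\|^2+\frac\alpha2\|u-\bar u\|^2
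-\bigl(\bar p,\phi(\bar y+Z)-\phi(\bar y)-\phi'(\bar y)Z\bigr),
\end{equation}
with equality if there are no constraints. The constant of \cite{ADH16,ADH18} is
\[
\eta=\alpha^{\frac\rho2}C_q^{\frac{2-2r}r}M^{-1}\Bigl(\frac{r-1}{2r-1}\Bigr)^{\frac{1-r}r}
q^{\frac1q}r^{\frac1r}\rho^{\frac\rho2}(2-\rho)^{\frac\rho2-1},
\]
where $C_q$ is any constant with $\|z\|_q\le C_q\|z\|^{2/q}\|\nabla z\|^{1-2/q}$ on $H^1(\R^2)$.

For $y\in C(\bar\Omega)$ and $w,u\in L^2(\Omega)$ we define quadratic forms on $H$ by
\[
Q[y,w](z):=\|z\|^2+\alpha\|L_yz\|^2+\alpha\int_\Omega w\,\phi''(y)z^2\,dx,\qquad Q_u:=Q[\G(u),u].
\]
Here $w$ plays the role of $-\bar p/\alpha$. These forms are compact perturbations of $\alpha\|\Delta z\|^2$. Hence their kernels are finite dimensional, and they are coercive on every closed subspace on which they are positive definite.

\subsection{Variational Discretization}
As in \cite{ADH18}, all sequences of triangulations are quasi-uniform with mesh size $h\to0$, and $K$ is a union of closed triangles of each of them. Let $X_{h0}\subset H^1_0(\Omega)$ be the space of linear finite elements and $\G_h(u)\in X_{h0}$ the Galerkin solution of \eqref{state}. For $u$ in a bounded subset of $L^2(\Omega)$, the error $E_h=\G_h(u)-\G(u)$ satisfies \cite{CM}
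\begin{equation}\label{fe}
\|E_h\|+h\|E_h\|_{H^1}+h\|E_h\|_\infty\le ch^2 .
\end{equation}
Problem $(\mathbb P_h)$, with cost functional $J_h$, arises by replacing $\G$ with $\G_h$ and imposing the state constraints at the vertices in $K$, see \cite{Hinze}. Discrete stationary points $(\bar u_h,\bar y_h,\bar p_h,\bar\mu_h)$ are defined by the Galerkin form of \eqref{adj} and by \eqref{vi}, with $\bar p_h\in X_{h0}$ and $\bar\mu_h$ carried by these vertices.

\begin{lemma}[\cite{ADH16,ADH18}]\label{lem:known}
Consider discrete stationary points with $\sup_h\|\bar p_h\|_q<\infty$. There is a stationary point of $(\mathbb P)$ such that, along a subsequence, $\bar u_h\to\bar u$ in $L^2(\Omega)$ and $\bar p_h\rightharpoonup\bar p$ in $L^q(\Omega)$. If $\tilde y_h=\G_h(\bar u)$ and $\tilde p_h\in X_{h0}$ is the Galerkin solution of \eqref{adj}, then for $1<s<2$
\begin{equation}\label{known}
\|\tilde p_h-\bar p\|\le ch,\qquad
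\int_K(\tilde y_h-\bar y_h)\,d(\bar\mu_h-\bar\mu)\le c_s|\ln h|\,h^{3-\frac2s}.
\end{equation}
\end{lemma}

The convergence and a uniform bound on $\bar\mu_h$ are established in the proofs of \cite[Lemma~4.1, Theorem~4.2]{ADH16}. The inequalities \eqref{known} are part of \cite[Lemma~3.3]{ADH18} and the estimate of the term $S_3$ in the proof of \cite[Theorem~3.1]{ADH18}. These arguments use only that $\|\bar p_h\|_q$ is bounded, and not the value of the bound.

\section{Error Analysis}\label{sec:error}
For a disc or convex polygon $B$, for $0\ne z\in H(B)$ and $0\le V\in L^\infty(B)$, let
\[
\E(z,V):=\frac{\|z\|^2+\alpha\|-\Delta z+Vz\|^2}{M\,\|V^{1/r}z^2\|_{q'}}\in(0,\infty],
\]
and define
\begin{equation}\label{etastar}
\eta^*:=\inf\{\E(z,V):\ B\text{ is a disc and }z,V\text{ are radial}\}.
\end{equation}
Like $\eta$, this number depends only on $\alpha$, $r$ and $M$. We can now state the two main results.

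\begin{theorem}\label{thm:pos}
Let $(\bar u_h,\bar y_h,\bar p_h,\bar\mu_h)$ be discrete stationary points with $\|\bar p_h\|_q\le\eta^*$. Then $(\bar u_h)$ is relatively compact in $L^2(\Omega)$. The limit $\bar u$ of any convergent subsequence is a strict local minimum of $(\mathbb P)$, and \eqref{rate} holds along this subsequence for small $h$.
\end{theorem}

\begin{theorem}\label{thm:neg}
Let $\Lambda>\eta^*$. There exist regular polygons $K\subset\Omega$, a real analytic $\phi$ satisfying \eqref{growth}, finite bounds $u_a<u_b$ and bounds $y_a,y_b\in C_c^\infty(\Omega)$ with the following property. For every sequence of triangulations and every positive function $\omega$ with $\omega(h)\to0$ as $h\to0$ there is $y_0\in L^2(\Omega)$ such that:
\begin{itemize}
\item[(a)] $(\mathbb P)$ has a unique global minimum $\bar u$. It satisfies $y_a<\bar y<y_b$ in $K$ and $\|\bar p\|_q<\Lambda$.
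\item[(b)] For small $h$, problem $(\mathbb P_h)$ has global minima, and each of them is stationary with $\|\bar p_h\|_q<\Lambda$. They converge to $\bar u$ in $L^2(\Omega)$.
\item[(c)] For infinitely many $h$, every global minimum of $(\mathbb P_h)$ satisfies
\[
\|\bar u_h-\bar u\|\ge\omega(h)\qquad\text{and}\qquad\|\bar y_h-\bar y\|\ge\omega(h).
\]
\end{itemize}
\end{theorem}

We first compare $\eta^*$ with $\eta$.

\begin{lemma}\label{lem:size}
The number $M\alpha^{-\rho/2}\eta^*$ depends only on $r$, and
\[
\eta^*\ge\kappa_r\eta,\qquad\text{where }\ \kappa_r:=2\Bigl(\frac{r-1}{2r-1}\Bigr)^{\frac{r-1}r}>1 .
\]
For $r=2$ and the value $C_4=0.648027\ldots$ used in \cite{ADH18} we have $1.15\,\eta<\eta^*<1.28\,\eta$.
\end{lemma}

\begin{proof}
Replacing $(z,V,\alpha)$ by $(z(\lambda\,\cdot),\lambda^2V(\lambda\,\cdot),\lambda^{-4}\alpha)$ multiplies $\E$ by $\lambda^{-2\rho}$. This gives the first claim.

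For the second we follow the chain of inequalities in \cite[Theorem~3.1]{ADH16}. Put $v=-\Delta z+Vz$, so that $\int|\nabla z|^2+Vz^2\le\|z\|\|v\|$. H\"older's inequality and two applications of the weighted arithmetic-geometric mean inequality give
\begin{align*}
\|V^{1/r}z^2\|_{q'}&\le\Bigl(\int Vz^2\Bigr)^{\frac1r}\|z\|_q^{\frac2{r'}}
\le C_q^{\frac2{r'}}\|z\|^{\frac4{qr'}}\Bigl(\int|\nabla z|^2\Bigr)^{\frac1q}\Bigl(\int Vz^2\Bigr)^{\frac1r}\\
&\le C_q^{\frac2{r'}}q^{-\frac1q}r^{-\frac1r}\rho^{-\rho}\|z\|^{2-\rho}\|v\|^\rho
\le\frac{\|z\|^2+\alpha\|v\|^2}{M\kappa_r\eta}.
\end{align*}
Moreover, $\kappa_r=2(1+r')^{-1/r'}>1$ because $r'>1$.

Let $r=2$, so that $\kappa_2=2/\sqrt3>1.15$. Take $V=5$ and $z=e^{-|x|^2}$, cut off on larger and larger discs. In the limit $\|z\|^2=\pi/2$, $\|v\|^2=53\pi/2$ and $\|V^{1/2}z^2\|_{4/3}=\sqrt5\,(3\pi/8)^{3/4}$. With $\alpha=3/265$ we obtain
\[
M\alpha^{-3/8}\eta^*\le\frac{(4\pi/5)(265/3)^{3/8}}{\sqrt5\,(3\pi/8)^{3/4}}<5.34,
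\]
whereas $M\alpha^{-3/8}\eta>4.174$.
\end{proof}

The main step towards Theorem~\ref{thm:pos} is to show that $\E>\eta^*$ on every polygon. We reduce this to a problem in one variable. Put $a=q'/r$ and $b=2q'-a$, so that $0<a<1<b$ and $a+b>2$. For $S>0$ let $\mathcal A_S$ be the set of triples $(z,v,f)\in W^{1,1}\times L^2\times L^1$ on $(0,S)$ with $z(S)=0$, $f\ge0$ and
\begin{equation}\label{relax}
0\le-4\pi s\,z'(s)\le\Xi(s):=\int_0^s(v-f)\qquad\text{a.e.}
\end{equation}
Set $N=\int_0^S(z^2+v^2)$, $D=\int_0^Sf^az^b$ and $\lambda_S=\inf N/D^{1/q'}$, the infimum being taken over the triples with $D>0$.

\begin{lemma}\label{lem:1d}
Let $\alpha=1$. Then $\lambda_S\ge M\eta^*$, and every minimizing triple satisfies $-4\pi sz'=\Xi>0$ a.e.\ in $\{z>0\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: existence.} By homogeneity we take a minimizing sequence with $N=1$. Then $|z_j'|\le s^{-1/2}$ and $\int f_j\le\sqrt S$. Along a subsequence $z_j\to z$ uniformly, $z_j'\rightharpoonup z'$ in $L^{3/2}$, $v_j\rightharpoonup v$ in $L^2$, and $f_j^a\rightharpoonup f^a$ in $L^{1/a}$ for some $f\ge0$. Since $f_j$ is a convex function of $f_j^a$, condition \eqref{relax} passes to the limit. As $D$ converges and $N$ is lower semicontinuous, the limit is a minimizer.

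Now let $(z,v,f)$ be any minimizer and $\{z>0\}=[0,s_1)$. Replacing $v$ by the decreasing rearrangement of $|v|$ preserves $N$ and $D$ and does not decrease $\Xi$. It therefore suffices to treat nonincreasing $v\ge0$. There is $\lambda>0$ such that all admissible first variations satisfy $\delta N\ge2\lambda\,\delta D$.

\emph{Step 2: $\Xi>0$ in $(0,s_1)$.} Adding the same function to $v$ and $f$ does not affect \eqref{relax}. Since $a<1$, such variations show first that $f>0$ and then that
\begin{equation}\label{vf}
v=\lambda a f^{a-1}z^b\qquad\text{a.e. in }(0,s_1).
\end{equation}
Thus $v>0$ and $\Xi'=v-(\lambda az^b/v)^{1/(1-a)}$. The right hand side is increasing in $v$ and locally Lipschitz in $z$. As $v$ is nonincreasing, \eqref{relax} yields $\Xi''\le c|z'|\le c\,\Xi$ on compact subintervals, in the sense of distributions. By the strong maximum principle either $\Xi>0$ or $\Xi\equiv0$ in $(0,s_1)$. In the second case $z$ would be constant, which contradicts $z(s_1)=0$.

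\emph{Step 3: equality in \eqref{relax}.} Write $-4\pi sz'=\theta\Xi$ with $0\le\theta\le1$. Let $\varphi\in C_c^\infty(0,s_1)$ and $0\le\tilde\theta\le1$. We replace $v$ by $v+\varepsilon\varphi'$ and $\theta$ by $\theta+\varepsilon(\tilde\theta-\theta)$, and recompute $z$ from $z(s_1)=0$. This is admissible for small $\varepsilon>0$ and gives
\[
\int_0^{s_1}v\varphi'\,ds\ge\int_0^{s_1}\frac{\Gamma}{4\pi s}\bigl(\theta\varphi+(\tilde\theta-\theta)\Xi\bigr)ds,
\]
where $\Gamma(s):=\int_0^s(k-1)z$ and $k:=\lambda bf^az^{b-2}$. Hence, almost everywhere,
\[
-4\pi sv'=\theta\Gamma,\qquad\theta=1\text{ in }\{\Gamma>0\},\qquad\theta=0\text{ in }\{\Gamma<0\}.
\]
By \eqref{vf}, $k=cz^mv^{-n}$ with $m=\frac{2a+b-2}{1-a}>0$ and $n=\frac a{1-a}$. So $k$ is locally Lipschitz and
\[
4\pi s(\ln k)'=\theta\,(n\Gamma/v-m\Xi/z).
\]
By Step 2, $k$ is nonincreasing near every point at which $\Gamma\le0$.

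Suppose that $\Gamma(s_2)\le0$ for some $s_2\in(0,s_1)$. Since $\Gamma(0)=0$, the minimum of $\Gamma$ on $[0,s_2]$ is attained at some $s_0>0$. There $\Gamma\le0$ and $k\le1$. By the monotonicity just shown, both inequalities persist on $[s_0,s_1)$. On this interval $\theta\Gamma=0$, so $v$ is constant and $k(s)\to0$ as $s\to s_1$. Thus $\Gamma<0$ and $\theta=0$ near $s_1$. Then $z$ is a positive constant near $s_1$, a contradiction. Therefore $\Gamma>0$ and $\theta=1$ in $(0,s_1)$.

\emph{Step 4: return to the disc.} Via $s=\pi|x|^2$ we regard $z,v,f$ as radial functions on the disc $B$ of area $s_1$. Then $z$ is Lipschitz, vanishes on $\partial B$ and solves $-\Delta z+f=v$. Let $V_j=\min(f/z,j)$ and let $z_j\in H(B)$ solve $-\Delta z_j+V_jz_j=v$. The $z_j$ are radial and uniformly bounded, and
\[
(-\Delta+V_j)(z_j-z)=f-V_jz\to0\quad\text{in }L^1(B).
\]
Testing with $z_j-z$ gives $z_j\to z$ in $H^1_0(B)$. By Fatou's lemma, $M\eta^*\le\limsup_jM\E(z_j,V_j)\le\lambda_S$.
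\end{proof}

\begin{proposition}\label{prop:strict}
If $\Omega$ is a convex polygon, $0\ne z\in H(\Omega)$ and $0\le V\in L^\infty(\Omega)$, then $\E(z,V)>\eta^*$.
\end{proposition}

\begin{proof}
We may assume that $\E(z,V)<\infty$ and, by scaling, that $\alpha=1$. Put $Z=|z|$, $f=VZ$ and $v=f-\sgn(z)\Delta z$. Since $\Delta z=0$ a.e.\ on each level set of $z$, we have $v=f$ a.e.\ on each level set of $Z$, and
\begin{equation}\label{quot}
M\E(z,V)=\int_\Omega(Z^2+v^2)\Big/\Bigl(\int_\Omega f^aZ^b\Bigr)^{1/q'}.
\end{equation}
Let $S=|\Omega|$ and let $Z^*\in W^{1,1}(0,S)$ be the decreasing rearrangement of $Z$. There is a measure preserving map $T:\Omega\to(0,S)$ with $Z=Z^*\circ T$, see \cite{Ryff}. Define the conditional expectations $\hat v,\hat f$ by $\int_0^s\hat v=\int_{\{T<s\}}v$ and $\int_0^s\hat f=\int_{\{T<s\}}f$.

Let $t=Z^*(s)$. Testing $-\Delta z$ with $\sgn(z)\min((Z-t)_+,\varepsilon)/\varepsilon$ gives
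\[
\Xi(s):=\int_0^s(\hat v-\hat f)=\int_{\{Z>t\}}(v-f)
=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_{\{t<Z<t+\varepsilon\}}|\nabla Z|^2\ge0 .
\]
As in \cite{Talenti}, the isoperimetric inequality, the coarea formula and the Cauchy--Schwarz inequality now yield, for a.e.\ $s$,
\begin{equation}\label{iso}
-4\pi s\,(Z^*)'(s)\le-\operatorname{Per}(\{Z>Z^*(s)\})^2\,(Z^*)'(s)\le\Xi(s).
\end{equation}
Thus $(Z^*,\hat v,\hat f)\in\mathcal A_S$. Jensen's inequality gives $\int\hat v^2\le\int v^2$ and $\int\hat f^a(Z^*)^b\ge\int f^aZ^b$. So the quotient in \eqref{quot} is at least $\lambda_S\ge M\eta^*$. This argument applies to every $0\le f\in L^2(\Omega)$.

Suppose that equality holds. By Lemma~\ref{lem:1d}, the three terms in \eqref{iso} are equal and positive a.e.\ in $\{Z^*>0\}$. Hence $\{Z>t\}$ is a disc, up to a null set, for a sequence $t\downarrow0$. By continuity $z$ has one sign, say $z\ge0$. Also $v\ge0$, since otherwise adding the negative part of $v$ to $v$ and $f$ would lower the quotient. Thus $-\Delta z+Vz\ge0$ with $V$ bounded, and the strong maximum principle gives $z>0$ in $\Omega$. Then $\Omega$ is an increasing union of discs, hence a disc. This is a contradiction.
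\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:pos}:}
Relative compactness follows from Lemma~\ref{lem:known}. Let $\bar u_h\to\bar u$. It suffices to show that every subsequence has a further subsequence on which \eqref{rate} holds. We may therefore assume the conclusions of Lemma~\ref{lem:known}, and in particular $\|\bar p\|_q\le\eta^*$.

Let $Q=Q[\bar y,-\bar p/\alpha]$ and $V=\phi'(\bar y)$. For $0\ne z\in H$, condition \eqref{growth} and Proposition~\ref{prop:strict} give
\[
Q(z)\ge\|z\|^2+\alpha\|L_{\bar y}z\|^2-M\eta^*\|V^{1/r}z^2\|_{q'}>0 .
\]
So $Q$ is coercive on $H$. The right hand side of \eqref{basic} equals $\frac12Q(Z)+o(\|Z\|_{H^2}^2)$, and hence $\bar u$ is a strict local minimum.

Put $v=\bar u-\bar u_h$ and $e_h=\tilde y_h-\bar y_h$. As in \cite{ADH18}, we add the variational inequalities for the controls, test the discrete state equations with $\bar p_h-\tilde p_h$, and test the discrete adjoint equations with $e_h$. The result is
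\begin{align*}
\alpha\|v\|^2\le{}&(\tilde p_h-\bar p,v)+(\bar y_h-\bar y,e_h)+\int_Ke_h\,d(\bar\mu_h-\bar\mu)\\
&+\bigl(\phi(\tilde y_h)-\phi(\bar y_h)-\phi'(\bar y_h)e_h,\bar p_h\bigr)
+\bigl(\phi(\bar y_h)-\phi(\tilde y_h)+\phi'(\bar y)e_h,\tilde p_h\bigr).
\end{align*}
By \eqref{fe}, replacing $\bar y$ with $\tilde y_h$ in the second and the last term costs $O(h^2)$. Both $\bar y_h$ and $\tilde y_h$ tend to $\bar y$ uniformly. Taylor's formula and \eqref{known} therefore give
\[
\alpha\|v\|^2+\|e_h\|^2-\frac12\int_\Omega(\bar p_h+\tilde p_h)\phi''(\bar y)e_h^2
\le o(1)\|e_h\|_\infty^2+ch\|v\|+c_s|\ln h|h^{3-\frac2s}.
\]
Let $z=L_{\bar y}^{-1}v$. By \eqref{fe} and linearization of the state equation, $\|e_h-z\|_\infty\le ch+c\|v\|^2$. Moreover, $\frac12(\bar p_h+\tilde p_h)\rightharpoonup\bar p$ in $L^2(\Omega)$, and this convergence is uniform on the relatively compact set $\{\phi''(\bar y)\xi^2:\|\xi\|_{H^2}\le1\}$. It follows that
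\[
Q(z)\le o(1)\|v\|^2+ch\|v\|+c_s|\ln h|h^{3-\frac2s}.
\]
Coercivity yields the estimate for the control. The estimates for the state follow from \eqref{fe} and $\|\G(\bar u_h)-\bar y\|_{H^2}\le c\|v\|$. \qed

\begin{remark}\label{rem:nonglobal}
For $r$ close to $1$, the condition $\|\bar p\|_q<\eta^*$ does not imply global optimality. So Theorem~\ref{thm:pos} cannot be reached by improving the constant in the criterion of \cite{ADH16}.

To see this, let $\alpha=M=1$ and drop all constraints. One may take $C_q=O(\sqrt q)$, so Lemma~\ref{lem:size} gives $\liminf_{r\to1}\eta^*\ge2$. Consider first $\phi(s)=5(e^s-1)-\frac32$, $\bar y=0$ and $\bar p=-\bar u=\frac32$. Let $\Omega$ be a large square and $u=A(\bar y+Z)$, where $Z\in C_c^\infty(\Omega)$ equals $-5$ outside a boundary strip of width one and has $C^2$-norm bounded independently of $\Omega$. Outside the strip, the integrand on the right of \eqref{basic} is less than $\frac{25}2+\frac{25}2-30$. So we can fix $\Omega$ such that this side is negative.

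It stays negative if we replace $\bar u=-\bar p$ by an $L^2$-close function in $C_c^\infty(\Omega)$ with $|\bar u|\le\frac32$, replace $\phi'$ by $(5^{1/r'}+s/r')_+^{r'}$ with $r$ close to $1$ while keeping $\phi(0)$, and put $\bar y=\G(\bar u)$. Now \eqref{growth} holds, and $\bar u$ is stationary for $y_0=\bar y+L_{\bar y}\bar u$. It is not a global minimum, although $\|\bar p\|_q\le\frac32|\Omega|^{1/q}<\eta^*$.
\end{remark}

\section{Counterexample}\label{sec:example}
Fix $\Lambda>\eta^*$. We first find a control $u$ with $\alpha\|u\|_q<\Lambda$ at which $Q_u$ degenerates in exactly one direction. We then use the control constraints to turn this direction into a curve along which the cost can be prescribed. Finally we select a point of the curve that the discrete solutions approach slowly.

\subsection{The Nonlinearity}
In $Q_u$ the potential $\phi'(\G(u))$ is tied to $u$, whereas $V$ in \eqref{etastar} is free. We decouple the two by letting $u$ and $\phi''(\G(u))$ oscillate together.

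\begin{lemma}\label{lem:osc}
There are a regular polygon $\Omega$, a real analytic $\phi$ satisfying \eqref{growth}, and $u\in L^q(\Omega)$ such that $\alpha\|u\|_q<\Lambda$ and $Q_u$ takes a negative value.
\end{lemma}

\begin{proof}
Choose a radial pair on a disc $B=B_R(0)$ with $\E(z,V)<\Lambda$. By approximation we may take $V$ smooth and positive on $\bar B$ and constant near $0$. Let $T(\varrho)$ solve
\[
T''+T'/\varrho-T/\varrho^2=VT,\qquad T(\varrho)\sim\varrho\ \text{ as }\varrho\to0 ;
\]
near $0$ this is a modified Bessel function. Then $F=(\varrho T)'/\varrho$ satisfies $F(0)=2$ and $F'=VT$, so that $T>0$ and $F\ge2$ on $(0,R]$. The function $Y(x)=\int_{|x|}^RT$ decreases strictly in $|x|$ and solves $-\Delta Y=F$. We define $\Phi_0\in C^1[0,Y(0)]$ by $\Phi_0(Y)=-F$ and extend it affinely to a $C^1$-function on $\R$. Then
\[
-\Delta Y+\Phi_0(Y)=0,\qquad\Phi_0'(Y)=V .
\]

Let $\gamma$ be the convolution of $(\Phi_0')^{1/r'}$ with a narrow Gaussian. It is analytic, lies between positive constants and has bounded derivatives. Define $\Phi_1$ by $\Phi_1'=\gamma^{r'}$ and $\Phi_1(0)=\Phi_0(0)$. On a regular polygon $\Omega$ inscribed in $B$, let $Y_1,z_1\in H(\Omega)$ solve
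\[
-\Delta Y_1+\Phi_1(Y_1)=0,\qquad-\Delta z_1+V_1z_1=-\Delta z+Vz,\qquad V_1:=\Phi_1'(Y_1).
\]
By the maximum principle, $Y_1,V_1,z_1$ are uniformly close to $Y,V,z$ if the Gaussian is narrow and $\Omega$ has many sides. We can thus achieve $\E(z_1,V_1)<\Lambda$ and $\Delta Y_1\le-1$. The function $Y_1$ is smooth in $\Omega$, and the last inequality shows that $\nabla Y_1\ne0$ a.e. By duality there is $P\in C_c^\infty(\{\nabla Y_1\ne0\})$ with $\|P\|_q<\Lambda$ such that
\begin{equation}\label{neg}
\|z_1\|^2+\alpha\|-\Delta z_1+V_1z_1\|^2-\vartheta M\int_\Omega PV_1^{1/r}z_1^2<0
\end{equation}
for all $\vartheta$ close to $1$. Using Fej\'er means of a square wave, we find a trigonometric polynomial $\Sigma$ with $\max|\Sigma''|<1$ such that the mean value $\vartheta$ of $(\Sigma'')^2$ satisfies \eqref{neg}.

Fix $\lambda>0$ with $r'\sup|\gamma'|/\lambda+M\max|\Sigma''|\le M$, and put
\[
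\gamma_n(s)=\gamma(s/\lambda)+\frac M{r'n}\Sigma'(ns),\qquad
\phi_n(s)=\lambda\Phi_1(0)+\int_0^s\gamma_n^{r'} .
\]
For large $n$ we have $\gamma_n>0$ and $|\gamma_n'|\le M/r'$, so $\phi_n$ is analytic and satisfies \eqref{growth}. Set
\[
y_n=\lambda Y_1+\frac{P\,\Sigma(n\lambda Y_1)}{\alpha n^2\lambda^2|\nabla Y_1|^2},\qquad
u_n=-\Delta y_n+\phi_n(y_n).
\]
Uniformly in $\Omega$ we have $\phi_n'(y_n)=V_1+O(1/n)$ and
\begin{align*}
\alpha u_n&=-P\,\Sigma''(n\lambda Y_1)+O(1/n),\\
\phi_n''(y_n)&=V_1^{1/r}\bigl(r'\gamma'(Y_1)/\lambda+M\Sigma''(n\lambda Y_1)\bigr)+O(1/n).
\end{align*}
Since $\nabla Y_1\ne0$ on $\supp P$, the functions $\Sigma''(n\lambda Y_1)$ and $\Sigma''(n\lambda Y_1)^2$ tend weakly to $0$ and $\vartheta$ there. Hence $Q_{u_n}(z_1)$, formed with $\phi_n$, tends to the left hand side of \eqref{neg}. Take $\phi=\phi_n$ and $u=u_n$ with $n$ large.
\end{proof}

From now on $\Omega$ and $\phi$ are fixed.

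\begin{lemma}\label{lem:simple}
There is $u^\circ$ with $\alpha\|u^\circ\|_q<\Lambda$ such that $Q_{u^\circ}$ is nonnegative with one-dimensional kernel. Every $L^q$-neighbourhood of $u^\circ$ contains controls $u$ with $Q_u$ positive definite and controls $u$ with $Q_u$ indefinite.
\end{lemma}

\begin{proof}
Call a function rough if it is essentially unbounded on every nonempty open subset of $\Omega$. Rough functions are dense in $L^q(\Omega)$, so we may take the control in Lemma~\ref{lem:osc} rough. Since $Q_0$ is coercive, a multiple $u$ of this control, with a factor in $(0,1)$, has $Q_u\ge0$ with a kernel $E\ne\{0\}$. Put $y=\G(u)$. Choose a basis $z_1,\dots,z_m$ of $E$ and points $x^1,\dots,x^m\in\Omega$ with $z_i(x^j)=\delta_{ij}$.

The functional $F(y)=\frac12\|y\|^2+\frac\alpha2\|A(y)\|^2$ is smooth on $H$, and $F''(y)=Q_{A(y)}$. For $\xi\in C_c^\infty(\Omega)$ let $\mathcal M(\xi)$ be the matrix with entries
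\[
F'''(y)[z_i,z_j,\xi]=\alpha\int_\Omega\phi''(y)\bigl(z_iz_jL_y\xi+z_i\xi L_yz_j+z_j\xi L_yz_i\bigr)+u\phi'''(y)z_iz_j\xi .
\]
The kernel equation implies $L_yz_i\in H$, so $\Delta z_i$ is continuous. As $q>2$, the functions $y$ and $z_i$ belong to $W^{2,q}_{loc}(\Omega)\subset C^1(\Omega)$. Integration by parts and $-\Delta y=u-\phi(y)$ then give
\[
\mathcal M(\xi)_{ij}=\int_\Omega\bigl(2\alpha u\,\phi'''(y)z_iz_j+c_{ij}\bigr)\xi\,dx,\qquad c_{ij}\in C(\Omega).
\]
Let the symmetric matrix $(B_{ij})$ be orthogonal to the range of $\mathcal M$. Since $u$ is rough, the continuous function $\phi'''(y)\sum B_{ij}z_iz_j$ vanishes. The zeros of $\phi'''$ are isolated, because $\phi$ is analytic, monotone and not affine. Also $y$ is constant on no open set, again by roughness. Hence $\sum B_{ij}z_iz_j=0$, and evaluation at $x^j$ gives $B_{jj}=0$. The range of $\mathcal M$ therefore contains all diagonal matrices.

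Choose $\xi_t$, affine in $t\in[-\frac12,\frac12]$, with $\mathcal M(\xi_t)=\operatorname{diag}(t,1,\dots,1)$. For small $\varepsilon>0$ the form $F''(y+\varepsilon\xi_t)$ is coercive on $E^\perp$. Its Schur complement on $E$ equals $\varepsilon\mathcal M(\xi_t)+O(\varepsilon^2)$ in the $C^1$-norm with respect to $t$. The lowest eigenvalue of this matrix increases strictly and vanishes at some $t_0\in(-\frac12,\frac12)$, while the others are positive. Take $u^\circ=A(y+\varepsilon\xi_{t_0})$.
\end{proof}

\subsection{A Curve with Prescribed Cost}
Let $y^\circ=\G(u^\circ)$ and let $z^\circ$ span the kernel of $Q_{u^\circ}$. Then $0\ne\zeta^\circ:=L_{y^\circ}z^\circ\in H$. After a change of sign, $\zeta^\circ$ is positive at two distinct points $x_1,x_2\in\Omega$. Choose $e\in C_c^\infty(\Omega\setminus\{x_1,x_2\})$ such that
\[
\psi:=-\Delta e\quad\text{satisfies}\quad(\psi,z^\circ)=1 .
\]
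For small $R=(R_1,R_2)$ with $R_i\ge0$ put $\Omega_R=\Omega\setminus(B_{R_1}(x_1)\cup B_{R_2}(x_2))$. Given $y\in C(\bar\Omega)$, $w\in L^2(\Omega)$ and $R$, we seek $z,\zeta\in H$ and $\nu\in\R$ with
\begin{equation}\label{lin}
L_yz=1_{\Omega_R}\zeta,\qquad\alpha L_y\zeta+(1+\alpha w\phi''(y))z=\nu\psi,\qquad(\psi,z)=1 .
\end{equation}
This is the linearized optimality system when the control constraints are active on the two discs. The number $\nu$ will be the second derivative of the cost along the curve, and we shall steer it with $R_1$.

\begin{lemma}\label{lem:base}
There are $u_b=-u_a>0$, $R_0>0$ and $\hat u\in C_c^\infty(\Omega)$ such that the following holds with $\hat y=\G(\hat u)$, $\hat R=(R_0,R_0)$ and $D_i=B_{4R_0}(x_i)$.
\begin{itemize}
\item[(i)] $\alpha\|\hat u\|_q<\Lambda$, and $Q_{\hat u}$ is coercive on $H_\psi:=\{z\in H:(\psi,z)=0\}$. The sets $D_1$, $D_2$, $\supp e$ are disjoint subsets of $\Omega$.
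\item[(ii)] $\hat u=u_b$ in $\bar B_{2R_0}(x_1)$, $\hat u=u_a$ in $\bar B_{2R_0}(x_2)$, and $u_a<\hat u<u_b$ elsewhere.
\item[(iii)] Near $(\hat y,\hat u,\hat R)$, system \eqref{lin} has a unique solution, which is a $C^{1,1}$-function of $(y,w,R)$ with values in $C(\bar\Omega)\times H\times\R$. It satisfies $\zeta\ge c>0$ in $D_1\cup D_2$, $\partial_{R_i}\nu\ge c>0$ and $\nu(\hat y,\hat u,\hat R)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $G=(-\Delta)^{-1}$ and $G_R\zeta=G(1_{\Omega_R}\zeta)$. Write the first equation as $z+G(\phi'(y)z)-G_R\zeta=0$. Then \eqref{lin} is given by a Fredholm operator of index zero from $C(\bar\Omega)\times H\times\R$ to $C(\bar\Omega)\times L^2(\Omega)\times\R$, which depends continuously on $(y,w,R)$. At $(y^\circ,u^\circ,0)$, a solution of the homogeneous system has $z\in H_\psi$ and $Q_{u^\circ}(z)=0$, so it vanishes. The solution of \eqref{lin} at this point is $(z^\circ,\zeta^\circ,0)$. Hence, in a neighbourhood, \eqref{lin} is uniquely solvable, $\zeta\ge c>0$ on fixed discs about $x_1$ and $x_2$, and $Q[y,w]$ is coercive on $H_\psi$. All choices below are made within this neighbourhood and within a small $L^q$-ball about $u^\circ$.

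For $R=0$, system \eqref{lin} says that $\nu=\min\{Q[y,w](\xi):(\psi,\xi)=1\}$. By Lemma~\ref{lem:simple} and density, there are $u^\pm\in C_c^\infty(\Omega)$ close to $u^\circ$ with $\pm\nu(\G(u^\pm),u^\pm,0)>0$. Fix $u_b=-u_a>\|u^\pm\|_\infty$. Take $\chi_i\in C_c^\infty(B_{3R_0}(x_i))$ with $0\le\chi_i\le1$ and $\{\chi_i=1\}=\bar B_{2R_0}(x_i)$, and put
\[
\hat u^\pm=(1-\chi_1-\chi_2)u^\pm+\chi_1u_b+\chi_2u_a .
\]
As $R_0\to0$ we have $\hat u^\pm\to u^\pm$ in $L^q(\Omega)$. So $\pm\nu(\G(\hat u^\pm),\hat u^\pm,\hat R)>0$ for small $R_0$. A suitable convex combination $\hat u$ of $\hat u^+$ and $\hat u^-$ satisfies (i), (ii) and $\nu(\hat y,\hat u,\hat R)=0$.

The operator depends smoothly on $(y,w)$. To treat $R$, let $f$ be smooth, $\varphi=Gf$ and $B=B_{R_i}(x_i)$. Then $(G_R\zeta,f)=\int_{\Omega_R}\zeta\varphi$, the mixed derivative in $R_1,R_2$ vanishes, and
\[
-\partial_{R_i}^2(G_R\zeta,f)=\int_{\partial B}\Bigl(\frac\zeta{R_i}+\partial_n\zeta\Bigr)\varphi+\int_B(\nabla\zeta\cdot\nabla\varphi-\zeta f).
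\]
Since $\|\varphi\|_{W^{1,3/2}}\le c\|f\|_1$, the trace and embedding theorems bound this by $c\|\zeta\|_{H^2}\|f\|_1$ near $\hat R$. By duality, $R\mapsto G_R\in\mathcal L(H,C(\bar\Omega))$ is of class $C^{1,1}$ there, and so is the solution of \eqref{lin}.

Finally, consider the solutions for $R$ and $\tilde R$ with the same $(y,w)$. Testing their second equations with $\tilde z$ and $z$, respectively, we find $\tilde\nu-\nu=\alpha\int(1_{\Omega_R}-1_{\Omega_{\tilde R}})\zeta\tilde\zeta$. Thus $\partial_{R_i}\nu=\alpha\int_{\partial B}\zeta^2\ge c>0$.
\end{proof}

Let $\mathcal X$ be the Banach space of pairs $(g,\beta)\in C^4[-1,1]\times H$ with $\supp\beta\subset\supp e$. The function $g$ will be the cost along the curve. The function $\beta$ will serve to break ties in the discrete problems.

\begin{proposition}\label{prop:curve}
There are a regular polygon $K\subset\Omega$, bounds $y_a,y_b\in C_c^\infty(\Omega)$ and $\varepsilon>0$ with the following property. To each $(g,\beta)\in\mathcal X$ of norm less than $\varepsilon$ one can assign $\sigma\in H$, $\tilde y_0\in L^2(\Omega)$, $\ell\in\R$ and controls $u(t)$, $|t|\le\varepsilon$, such that:
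\begin{itemize}
\item[(a)] $(\sigma,\tilde y_0,\ell)$ is Lipschitz continuous in the norm of $C(\bar\Omega)\times L^2\times\R$ with respect to the norm of $(g,\beta)$ in $C^2\times L^2$.
\item[(b)] $(\psi,\G(u(t)))=\ell+t$, and $y_a<\G(u(t))<y_b$ in $K$.
\item[(c)] Let $g\ge0$ and $\emptyset\ne\{g=0\}\subset[-\varepsilon,\varepsilon]$. For the desired state
\[
y_0=\tilde y_0-\alpha\Delta(\beta+\sigma),
\]
the global minima of $(\mathbb P)$ are exactly the $u(t)$ with $g(t)=0$. Their adjoint states have $L^q$-norm less than $\Lambda$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: an ordinary differential equation.} By Lemma~\ref{lem:base} and the implicit function theorem, the equation $\nu(y,w,R)=\kappa$ is solved near $(\hat y,\hat u,\hat R)$ and $\kappa=0$ by $R_1=\Theta(y,w,R_2,\kappa)$. Here $\Theta\in C^{1,1}$ and $\partial_{R_2}\Theta\le-c<0$. Let $\Pi$ be the pointwise projection onto $[u_a,u_b]$. For small $\delta>0$, for $\|(g,\beta)\|_{\mathcal X}\le\delta$ and for $\sigma\in L^2(\Omega)$ with $\|\sigma\|\le\sqrt\delta$, consider in $C(\bar\Omega)\times L^2(\Omega)$ the problem
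\begin{equation}\label{ode}
\begin{aligned}
\dot y&=z(y,w,R),& \dot w&=\zeta(y,w,R),\\
R_2&=R_0-nt,& R_1&=\Theta(y,w,R_2,g''(t)),\\
w(0)&=\hat u+\beta+\sigma,\qquad& y(0)&=\G(\Pi w(0)).
\end{aligned}
\end{equation}
All terms in $\dot R_1$ other than $-n\,\partial_{R_2}\Theta$ are bounded independently of $n$. We fix $n\ge1$ such that $\dot R_1\ge1$. In the rest of the proof, constants do not depend on $\delta$.

For small $\delta$, problem \eqref{ode} has a solution on $I=[-2\delta,2\delta]$. Along it $R\in C^{1,1}(I)$, $\zeta\in C^1(I;H)$ and $|R-\hat R|\le c\sqrt\delta$. By Gronwall's lemma, $(y,w,R,\zeta)$ is Lipschitz continuous with respect to $(g,\beta,\sigma)\in C^2\times L^2\times L^2$, uniformly on $I$.

\emph{Step 2: the choice of $\sigma$.} We want $w(t)$ to reach the control bounds exactly on the moving circles. Let $\vartheta$ be smooth and odd with $0\le\vartheta'\le1$, with $\vartheta(t)=t$ for $|t|\le\frac54\delta$, and constant for $t\ge\frac32\delta$. For $x\in D_i$ put
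\[
\tau(x)=\vartheta\bigl(R_i^{-1}(|x-x_i|)\bigr),
\]
where $R_i^{-1}$ is extended continuously by constants outside $R_i(I)$. Then $\tau\in C^{1,1}$. Fix $\chi\in C_c^\infty(D_1\cup D_2)$ with $\chi=1$ in both discs $B_{3R_0}(x_i)$, and define
\[
\tilde\sigma(x)=-\chi(x)\,W(\tau(x),x),\qquad W(t,\cdot):=\int_0^t\zeta\,dt'=w(t)-w(0).
\]
Clearly $\|\tilde\sigma\|_\infty\le c\delta$.

Suppose that $(g,\beta,\sigma)$ changes by $d$ in $C^2\times L^2\times L^2$. Since $|\dot R_i|\ge1$, the function $\tau$ changes by at most $cd$. It changes only in the set $\mathcal N$ formed by the annuli $\bigl||x-x_i|-R_0\bigr|\le c\sqrt\delta$. So $\tilde\sigma$ changes pointwise by at most $c(\delta+1_{\mathcal N})d$, and in $L^2(\Omega)$ by at most $c\delta^{1/4}d$. For small $\delta$ the map $\sigma\mapsto\tilde\sigma$ is thus a contraction of the ball $\|\sigma\|\le\sqrt\delta$. Let $\sigma$ be its fixed point. By the same bounds, $\sigma$ is Lipschitz continuous in $(g,\beta)\in C^2\times L^2$, first with values in $L^2(\Omega)$ and then with values in $C(\bar\Omega)$.

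We claim that $\sigma\in H$. We have $W\in C^2(I;H)$ and $\tau\in C^{1,1}$. Among the terms produced by the chain rule, $W$, $\dot W$ and $\ddot W$ are bounded. For $f=\nabla_xW$, $D_x^2W$, $\nabla_x\dot W$ we use
\[
\|f(\tau(\cdot),\cdot)\|_{L^2(D_i)}\le\|f(0)\|+\int_I\|\dot f\|\,dt .
\]
Approximating $W$ by smooth functions proves the claim. In particular $w(t)\in H$, and
\begin{equation}\label{close}
\|w(t)-\hat u\|_\infty+\|y(t)-\hat y\|_\infty\le c\delta\qquad(t\in I).
\end{equation}

\emph{Step 3: stationarity.} Let $|t|\le\delta$ and $u(t):=\Pi w(t)$. In $B_{3R_0}(x_i)$ we have
\[
w(t)(x)=\hat u(x)+\int_{\tau(x)}^t\zeta(t')(x)\,dt',\qquad\zeta\ge c>0 .
\]
Since $R_1$ increases, $\tau<t$ inside the circle $|x-x_1|=R_1(t)$ and $\tau>t$ outside it. Near $x_2$ these inequalities are reversed. Together with Lemma~\ref{lem:base}(ii) and \eqref{close}, this shows that $w(t)>u_b$ in $B_{R_1(t)}(x_1)$, that $w(t)<u_a$ in $B_{R_2(t)}(x_2)$, and that $u_a<w(t)<u_b$ a.e.\ in $\Omega_{R(t)}$. Therefore
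\[
\dot u=1_{\Omega_R}\zeta=L_yz=\tfrac d{dt}A(y),
\]
and so $y(t)=\G(u(t))$. The last equation of \eqref{lin} gives $(\psi,y(t))=\ell+t$ with $\ell:=(\psi,y(0))$. The second one gives $\frac d{dt}(y+\alpha L_yw)=g''(t)\psi$. Hence
\[
y_0:=y(t)+\alpha L_{y(t)}w(t)-g'(t)\psi\in L^2(\Omega)
\]
does not depend on $t$. It has the form stated in (c), with
\[
\tilde y_0=y(0)-\alpha\Delta\hat u+\alpha\phi'(y(0))w(0)-g'(0)\psi ,
\]
and (a) follows. We have shown that $u(t)$, with adjoint state $-\alpha w(t)$, is stationary for the desired state $y_0+g'(t)\psi$ in the absence of state constraints. Since $u=w$ in $\Omega_R$,
\begin{equation}\label{cost}
\tfrac d{dt}J(u(t))=(y-y_0,z)+\alpha(u,\dot u)=g'(t)+\alpha(u-w,\dot u)=g'(t).
\end{equation}

\emph{Step 4: global optimality.} Let $K\subset\Omega$ be a closed concentric copy of $\Omega$ that contains $\supp\hat u$ and $\supp e$. Let $y^*$ be the function $y(0)$ for $(g,\beta)=0$, and let $\delta_1=\delta/(4\|\psi\|_1)$. Choose $y_a,y_b\in C_c^\infty(\Omega)$ such that $y^*-y_a$ and $y_b-y^*$ take values in $(\delta_1,2\delta_1)$ on $K$. Then choose $\varepsilon\le\delta$ such that $\|y(t)-y^*\|_\infty\le\delta_1$ whenever $|t|\le\varepsilon$ and $\|(g,\beta)\|_{\mathcal X}<\varepsilon$. This gives (b).

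Let $u$ be any feasible control and $t=(\psi,\G(u))-\ell$. Then $|t|\le3\delta_1\|\psi\|_1<\delta$. The function $Z=\G(u)-y(t)$ lies in $H_\psi$ and satisfies $|Z|\le c\delta$ in $K$. As $(\psi,Z)=0$, adding $g'(t)\psi$ to $y_0$ does not alter $J(u)-J(u(t))$. So \eqref{basic} yields
\begin{equation}\label{slice}
2\bigl(J(u)-J(u(t))\bigr)\ge\|Z\|^2+\alpha\|u-u(t)\|^2+\alpha\int_\Omega w(t)\,\phi''(\tilde y)Z^2 ,
\end{equation}
with $\tilde y$ between $y(t)$ and $\G(u)$. Because $U_{ad}$ is bounded, $\|\tilde y\|_\infty\le c$ and $\|Z\|_{H^2}\le c\|u-u(t)\|$.

Suppose that $J(u)\le J(u(t))$. From \eqref{slice}, \eqref{close} and $\supp\hat u\subset K$ we get $\|u-u(t)\|^2\le c\delta^2+c\delta\|u-u(t)\|^2$. Hence $|Z|\le c\delta$ in all of $\Omega$. The right hand side of \eqref{slice} is then at least $Q_{\hat u}(Z)-c\delta\|Z\|_{H^2}^2$. For small $\delta$, Lemma~\ref{lem:base}(i) forces $Z=0$.

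In view of \eqref{cost}, every feasible $u$ thus satisfies $J(u)\ge J(u(t))=g(t)+\mathrm{const}$, with equality only for $u=u(t)$. The controls $u(t)$ with $g(t)=0$ are feasible by (b). Finally, $\alpha\|w(t)\|_q<\Lambda$ for small $\delta$ by \eqref{close}. This proves (c).
\end{proof}

\subsection{Slow Convergence}
\noindent{\bf Proof of Theorem \ref{thm:neg}:}
We use the data constructed above. Let a sequence of triangulations and $\omega$ be given, and put $\tilde\omega(h)=\sqrt{\omega(h)}+h$. All pairs $(g,\beta)$ below have norm less than $\varepsilon$.

\emph{Step 1: the discrete problems.} The feasible set of $(\mathbb P_h)$ does not depend on $(g,\beta)$. It is weakly compact, and it is nonempty for small $h$ by Proposition~\ref{prop:curve}(b) and \eqref{fe}. Up to a constant, $J_h$ depends on $(g,\beta)$ only through
\begin{equation}\label{pair}
(y_0,y_h)=(\tilde y_0,y_h)+\alpha(\nabla(\beta+\sigma),\nabla y_h).
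\end{equation}
Elementwise integration by parts shows that, for $\varphi\in H$, the number $(\nabla\varphi,\nabla y_h)$ depends only on the values of $\varphi$ on the edges of the mesh. For feasible $y_h$ it is bounded by $c_h\|\varphi\|_\infty$. By Proposition~\ref{prop:curve}(a), \eqref{pair} is therefore continuous in $(g,\beta)$, uniformly over feasible $y_h$. So the compact set $\mathcal Y_h(g,\beta)$ of optimal discrete states depends upper semicontinuously on $(g,\beta)$.

\emph{Step 2: nested intervals.} We construct pairs $(g_k,\beta_k)$ such that $g_k\ge0$ vanishes exactly on a closed interval $I_k$ of length $d_k>0$. We start with $I_1=[-\varepsilon,\varepsilon]$, a small $g_1$ and $\beta_1=0$.

Given $(g_k,\beta_k)$, choose a mesh with $h=h_k<1/k$ for which $(\mathbb P_h)$ is feasible and $\tilde\omega(h)<d_k/10$. Let $m$ be the maximum of $(\psi,y_h)$ over $\mathcal Y_h(g_k,\beta_k)$, attained at $y_h^*$. Multiplying $e$ by a smooth cutoff that equals one on all edges, we obtain a function $\tilde e$ of arbitrarily small $L^2$-norm with
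\[
(\nabla\tilde e,\nabla y_h)=(\nabla e,\nabla y_h)=(\psi,y_h)\qquad\forall y_h\in X_{h0}.
\]
Put $\beta_{k+1}=\beta_k+\lambda\tilde e$ with a small $\lambda>0$. By Proposition~\ref{prop:curve}(a), this changes \eqref{pair} by $\alpha\lambda\bigl((\psi,y_h)+\theta(y_h)\bigr)$, where $|\theta(y_h)|\le c_h\|\tilde e\|$ for all feasible $y_h$. We fix $\tilde e$ with $c_h\|\tilde e\|\le d_k/40$.

Let $y_h\in\mathcal Y_h(g_k,\beta_{k+1})$. Comparing $y_h$ with $y_h^*$ in the old and in the new problem gives $(\psi,y_h)\ge m-d_k/20$. For small $\lambda$, upper semicontinuity gives $(\psi,y_h)\le m+d_k/20$. One of the two outer closed quarters of $I_k$ has distance at least $d_k/4$ from $m-\ell(g_k,\beta_{k+1})$. We call it $I_{k+1}$. Then
\begin{equation}\label{far}
|(\psi,y_h)-\ell(g,\beta)-t|>\tilde\omega(h_k)\qquad\forall t\in I_{k+1},\ y_h\in\mathcal Y_{h_k}(g,\beta)
\end{equation}
holds at $(g,\beta)=(g_k,\beta_{k+1})$, and hence on a neighbourhood $O_k$ of this pair in $\mathcal X$. We obtain $g_{k+1}$ by adding to $g_k$ a small, smooth, nonnegative function that vanishes exactly on $I_{k+1}$.

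All increments can be made as small as we wish. We choose them such that $(g_k,\beta_k)$ converges in $\mathcal X$ to a pair $(g,\beta)\in\bigcap_kO_k$ of norm less than $\varepsilon$. Let $y_0$ be the corresponding desired state.

\emph{Step 3: conclusion.} The zero set of $g$ is $\bigcap_kI_k$, a single point $\bar t$. So (a) holds with $\bar u=u(\bar t)$ by Proposition~\ref{prop:curve}.

For small $h$ the control $\bar u$ is feasible for $(\mathbb P_h)$. Hence discrete global minima satisfy $\limsup J_h(\bar u_h)\le J(\bar u)$. If $\bar u_h\rightharpoonup u$ along a subsequence, then $\bar y_h\to\G(u)$ uniformly by \eqref{fe} and compactness. So $u$ is feasible with $J(u)\le J(\bar u)$, and thus $u=\bar u$. It also follows that $\|\bar u_h\|\to\|\bar u\|$, so the convergence is strong. The discrete state constraints are then inactive for small $h$. Therefore $\bar u_h$ is stationary with $\bar\mu_h=0$, and $\bar p_h\to\bar p$ in $H^1_0(\Omega)\subset L^q(\Omega)$. This proves (b).

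For $h=h_k$, \eqref{far} and \eqref{fe} show that every discrete global minimum satisfies
\[
\sqrt{\omega(h)}+h<|(\psi,\bar y_h-\bar y)|\le c\|\bar y_h-\bar y\|\le c\|\bar u_h-\bar u\|+ch^2 .
\]
This gives (c) for all large $k$. \qed

\end{document}
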